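# Limits of stabilization of under-actuated slow-fast systems at fold points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far full actuation of the slow variables can be relaxed when stabilizing a fold point. The systems considered have one fast variable in fold normal form and linear slow dynamics. The slow subsystem, with the fold parameter as output, is assumed stabilizable and without a zero at the origin. For all but finitely many values of the timescale ratio $\varepsilon$, we find the exact set of states from which some input can achieve convergence. This set is the whole space if and only if no zero is real and positive. In that case a smooth time-invariant feedback with at most two controller states achieves global stabilization, however unstable the non-real zeros are. In contrast, one positive zero whose mode is not driven by the fast variable limits the radius of every region of attraction to $O(\varepsilon^2)$, whatever the gain. An electric circuit illustrates the results.

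## 1 Introduction

Classical controllers for slow-fast systems rely on normal hyperbolicity of the critical manifold [4], which fails at a fold. Jardón-Kojakhmetov, Scherpen and del Puerto-Flores [1] used geometric desingularization to stabilize a fold point through the slow variables alone. Later work treats more degenerate points, enlarges the region of attraction by high gain [2], and stabilizes canard cycles [3]. The designs in [1,2] use one input for each slow variable, and under-actuation is the first open problem listed in [1].

The contribution of this paper is a solution of that problem for linear slow dynamics, under assumptions A1–A2 below and for all but finitely many $\varepsilon>0$. The answer depends on the zeros from the input to the variable $x_1$ that unfolds the fold.

- The largest possible region of attraction is an explicit convex set, and a smooth time-periodic feedback attains it (Theorem 1).
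- Global stabilization is possible exactly when no zero lies in $(0,\infty)$. It is then achieved by a smooth time-invariant feedback with at most two controller states (Theorem 2).
- With a positive zero, the largest ball attracted to the origin has radius either of order one or $O(\varepsilon^2)$. For each $k$ there is a system for which the radius is $O(\varepsilon^{2k})$ (Theorem 3).

Several ideas have precedents. Real eigenvalues obstruct controllability with one-sided inputs [5], and real zeros play that role for linear systems with output constraints [6]. Support functions are a standard tool for constrained null controllability [7]. Unstable zeros limit the stabilization of nonlinear cascades [8,9], and quadratic drifts obstruct local controllability [10]. In our problem no constraint is imposed. The fold creates one, because the zero dynamics turn out to be driven by the fast variable and its square.

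This dependence is not affine. A control Lyapunov function therefore gives only a relaxed feedback in general [11], and continuous selections need further conditions [12]. We remove the relaxation by corrugations, an idea taken from convex integration [13], together with a winding number argument along the equilibria.

Section 2 collects standard facts and Section 3 states the problem. Section 4 reduces it to the zero dynamics. Section 5 proves the obstruction, and Section 6 constructs the controllers and proves the theorems. Examples and conclusions follow in Sections 7 and 8.

## 2 Preliminaries

**Notation.** Covectors are row vectors, norms are Euclidean, and smooth means $C^\infty$. A function is *proper* on a set if its sublevel sets are compact subsets of it. GAS stands for globally asymptotically stable. We put
$$\gamma(v)=(v,v^2)^T,\qquad \mathcal C=\{\mu\in\mathbb R^2:\mu_2\ge\mu_1^2\}.$$
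Thus $\mathcal C$ is the convex hull of the parabola $\gamma(\mathbb R)$.

Besides integrator backstepping [15], we use the following facts.

**F1** (Perron–Frobenius [18]). If a linear map of a finite-dimensional space preserves a nonzero closed convex cone containing no line, then it has an eigenvector in that cone.

**F2** ([16, §§23–25]). A finite convex function on an open convex set is locally Lipschitz. Its subdifferential is nonempty, compact, convex and upper semicontinuous, and its support function is the directional derivative. If convex functions converge pointwise to a differentiable function, their subgradients converge locally uniformly to its gradient.

**F3** (Minimax [17]). For a continuous function that is affine in each of two variables ranging over convex sets, one of them compact, infimum and supremum may be interchanged.

**F4** (Kurzweil; see [15, Thm. 4.17]). An asymptotically stable equilibrium of a smooth vector field has a smooth strict Lyapunov function that is proper on its region of attraction.

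## 3 Setting of the problem

Consider
$$\dot x=L_1x+L_2z+Bu,\qquad \varepsilon\dot z=-(z^2+x_1),\tag{1}$$
where $x\in\mathbb R^n$, $z\in\mathbb R$, $u\in\mathbb R^m$, and $L_1,L_2,B$ are constant. Write $x_1=cx$. Smooth terms in the range of $B$, including a constant drift, can be absorbed in $u$.

**Definition 1.** A number $s\in\mathbb C$ is a *zero* if
$$\operatorname{rank}\begin{pmatrix}L_1-sI&B\\ c&0\end{pmatrix}<n+1 .$$

We make two assumptions, familiar from set-point regulation of $x_1$.

**A1.** The pair $(L_1,B)$ is stabilizable.

**A2.** The number $0$ is not a zero.

By A2 there are finitely many zeros. By A1, each zero $s$ with $\operatorname{Re}s\ge0$ has a unique row $\ell_s$ such that
$$\ell_sL_1=s\ell_s+c,\qquad \ell_sB=0 .$$
Put $\kappa_s=\ell_sL_2$. This number measures how strongly $z$ drives the mode $\ell_sx$. We call $\varepsilon>0$ *regular* if $\kappa_s\ne\varepsilon s$ for all such zeros. Only finitely many $\varepsilon$ are not regular, so every sufficiently small $\varepsilon$ is regular.

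**Definition 2.** Let $\mathcal N_\varepsilon$ be the set of initial states for which some locally integrable input yields a solution of (1) on $[0,\infty)$ that tends to the origin. Let $R(\varepsilon)$ be the supremum of the radii of the balls centered at the origin and contained in $\mathcal N_\varepsilon$.

The region of attraction of any controller lies in $\mathcal N_\varepsilon$, whether the controller is static, dynamic, time-varying or of high gain.

**Remark 1.** If $B$ is invertible, A1–A2 hold and there are no zeros. The systems of [1] reduce to this case once their slow drift $f$ is cancelled. The controller in [1] cancels only $f(0)$, so its global claim needs a restriction on $f$. Indeed, for $n=1$, $B=1$ and $f=x$, the closed loop has a second equilibrium at $z=(c_0c_1+\gamma)\varepsilon^{-1/3}$, $x=-z^2$, in the notation of [1]. We do not use that claim.

## 4 Reduction of an under-actuated folded system

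Let $W$ be the largest space of real rows with $WB=0$ and $WL_1\subset W+\mathbb Rc$. Let $d=\dim W$, and let the rows of $P$ be a basis of $W$. Then
$$PL_1=QP+qc$$
for a $d\times d$ matrix $Q$ and a column $q$. Define
$$\eta=Px+\varepsilon qz,\qquad p=PL_2-\varepsilon Qq .$$
When $\eta$ is differentiated along (1), both $u$ and $x_1$ drop out:
$$\dot\eta=Q\eta+pz-qz^2 .\tag{2}$$
The next statement adapts the classical structure theory of linear systems [14].

**Proposition 1.** *Assume A1–A2.*

*(i) After linear changes of coordinates and input and a linear feedback, (1) consists of (2) and*
$$\varepsilon\dot z=-z^2-\xi_1,\qquad \dot\xi_j=\xi_{j+1}+\beta_jz\quad(1\le j\le r),$$
$$\dot\omega=A'\omega+B''u'+(\text{linear terms in }\eta,z,\xi,\nu).$$
*Here $\xi_{r+1}:=\nu$, the new input is $(\nu,u')$, and $(A',B'')$ is controllable. The variables $\omega$ and $u'$ may be absent.*

*(ii) The eigenvalues of $Q$ are the zeros. For each zero $s$ with $\operatorname{Re}s\ge0$, the left eigenspace is spanned by a row $\lambda_s$ satisfying*
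$$\lambda_sP=\ell_s,\qquad \lambda_sq=1,\qquad \lambda_sp=\kappa_s-\varepsilon s .$$
*Hence $(Q,q)$ is stabilizable, and so is $(Q,p)$ when $\varepsilon$ is regular.*

**Proof.** (i) If $cL_1^jB=0$ for all $j$, then every $s$ outside the spectrum of $L_1$ is a zero, which contradicts A2. So there is a least $r\geq1$ with $cL_1^{r-1}B\neq0$. Put $c_j=cL_1^{j-1}$.

Change the input so that $B=[B_1,B']$, $c_rB_1=1$ and $c_rB'=0$. Set $\nu=u_1+c_rL_1x$ and $\tilde L=L_1-B_1c_rL_1$. Then
$$c_j\tilde L=c_{j+1}\ \ (j<r),\qquad c_r\tilde L=0,\qquad c_j\tilde L^kB_1=\delta_{j+k,r}\ \ (j\le r).$$
Let $U$ be the annihilator of the reachable subspace of $(\tilde L,B')$, and let
$$W'=\{\ell\in U:\ell\tilde L^kB_1=0\text{ for }0\le k<r\}.$$
The relations above give $U=W'\oplus\operatorname{span}(c_1,\dots,c_r)$.

If $\ell\in W'$, then $\ell B=0$ and $\ell L_1-(\ell\tilde L^rB_1)c\in W'$. Hence $W'\subset W$. If $\ell\in W$, induction gives $\ell\tilde L^k\in W+\operatorname{span}\{c_j:j\le\min(k,r)\}$, so $\ell\in W'$. Thus $W=W'$.

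Put $\xi_j=c_jx$ and complete $(Px,\xi)$ by coordinates $\omega$. The subspace $\{Px=0,\ \xi=0\}$ is the reachable subspace of $(\tilde L,B')$, which gives the stated form.

(ii) A number $s$ is a zero exactly when $\ell L_1=s\ell+\beta c$ and $\ell B=0$ for some $\ell\ne0$ and some $\beta$. The real and imaginary parts of such an $\ell$ lie in $W$, so $\ell=\lambda P$. Since $c\notin W$, the equation is equivalent to $\lambda Q=s\lambda$ and $\lambda q=\beta$. The claims follow from the uniqueness of $\ell_s$ and the Hautus test. ∎

We now regard $z$ as the input of (2). Allowing rapidly oscillating inputs leads to the *relaxed system*
$$\dot\eta=Q\eta+G\mu,\qquad G=[\,p,\,-q\,],\qquad \mu\in\mathcal C .\tag{3}$$
Equation (2) is the case $\mu=\gamma(z)$.

**Definition 3.** A *Lyapunov pair* on an open set $O\ni0$ consists of smooth maps $V:O\to\mathbb R$ and $\mu:O\to\mathcal C$ with the following properties.

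- $V$ is positive definite and proper, and $\dot V<0$ along (3) for $\eta\ne0$.
- Near the origin, $V$ is a quadratic form, $\mu=\gamma(K\eta)$ for some row $K$, and $\dot V\le-\text{const}\,|\eta|^2$ with a positive constant.

A *periodic* pair is defined in the same way on $O\times\mathbb R/\mathbb Z$, and is independent of $t$ near $\eta=0$. A pair is *ordinary* wherever $\mu\in\gamma(\mathbb R)$.

**Proposition 2.** *An everywhere ordinary pair on $O$ yields a smooth feedback for (1) on $\{\eta\in O\}$. This set is invariant and attracted to the origin, and the closed-loop linearization is Hurwitz. The feedback is periodic if the pair is periodic, and static otherwise.*

**Proof.** Write $\mu=\gamma(v)$. The $(\eta,z,\xi)$ equations are in strict-feedback form. Backstepping gives a smooth $\nu$ and errors $E_0=z-v,E_1,\dots,E_r$, where $E_j$ is $\xi_j$ minus a smooth function of the preceding variables, such that
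$$\frac{d}{dt}\Big(V+\tfrac12\sum E_j^2\Big)=\dot V|_{z=v}-\sum E_j^2 .$$
The function in parentheses is proper on the relevant domain. Its quadratic part and that of its derivative are definite. This proves the claims for $(\eta,z,\xi)$.

Choose $u'=K'\omega$ with $A'+B''K'$ Hurwitz. Then $\omega$ obeys a stable linear equation whose forcing tends to zero. ∎

## 5 An obstruction that holds for every controller

Let $\Lambda$ and $\Lambda_0$ be the real parts of the sums of the generalized left eigenspaces of $Q$ with $\operatorname{Re}s>0$ and $\operatorname{Re}s\geq0$, respectively. For a row $\lambda$, put
$$\lambda^t=\lambda e^{-Qt},\qquad a_\lambda(t)=\lambda^tp,\qquad b_\lambda(t)=\lambda^tq .$$
Define
$$\sigma(a,b)=\sup_{\mu\in\mathcal C}(a\mu_1-b\mu_2)=\begin{cases}a^2/(4b),&b>0,\\ 0,&a=b=0,\\ +\infty,&\text{otherwise,}\end{cases}$$
and
$$h(\lambda)=\int_0^\infty\sigma(a_\lambda,b_\lambda)\,dt,\qquad \Omega=\{\eta:\lambda\eta>-h(\lambda)\text{ for all }\lambda\in\Lambda\setminus\{0\}\}.\tag{4}$$
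The function $h$ is positively homogeneous. By Fatou's lemma it is lower semicontinuous, jointly in $\lambda$ and $p$.

**Proposition 3.** *Let $(Q,p)$ be stabilizable. Then $h>0$ on $\Lambda_0\setminus\{0\}$, and no solution of (3) starting outside $\Omega$ tends to zero.*

**Proof.** If $h(\lambda)=0$, then $a_\lambda\equiv0$. For $\lambda\in\Lambda_0$, stabilizability forces $\lambda=0$. Hence $h(\lambda)\ge\delta|\lambda|$ on $\Lambda_0$ for some $\delta>0$.

Along (3),
$$\lambda^T\eta(T)-\lambda\eta(0)=\int_0^T(a_\lambda\mu_1-b_\lambda\mu_2)\,dt\le\int_0^T\sigma(a_\lambda,b_\lambda)\,dt,$$
where the superscript $T$ on $\lambda$ is the time. If $\lambda\in\Lambda\setminus\{0\}$ and $\lambda\eta(0)\le-h(\lambda)$, this gives $\lambda^t\eta(t)\le-h(\lambda^t)\le-\delta|\lambda^t|$ for all $t\geq0$. Thus $|\eta(t)|\ge\delta$ for all $t$. ∎

**Proposition 4.** *Assume A1–A2 and let $\mathcal K=\{\lambda\in\Lambda:b_\lambda\ge0\text{ on }[0,\infty)\}$. Every nonzero closed convex subcone of $\mathcal K$ that is invariant under $\lambda\mapsto\lambda^t$, $t\ge0$, contains $\lambda_s$ for some real zero $s>0$. For each such zero,*
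$$h(\lambda_s)=\frac{(\kappa_s-\varepsilon s)^2}{4s}.\tag{5}$$
*Consequently, $\Omega=\mathbb R^d$ if and only if there is no positive zero.*

**Proof.** The cone $\mathcal K$ is closed, convex and invariant. It contains no line because $(Q,q)$ is stabilizable. A subcone as in the statement is preserved by
$$\lambda\mapsto\int_0^\infty e^{-t}\lambda^t\,dt,$$
which is the inverse of $\lambda\mapsto\lambda(I+Q)$ on $\Lambda$. By F1 the subcone contains a real left eigenvector of $Q$. That vector is a multiple of some $\lambda_s$ with $s>0$, and the multiple is positive because $b_\lambda(0)\ge0$.

Formula (5) follows from $b_{\lambda_s}=e^{-st}$ and $a_{\lambda_s}=(\kappa_s-\varepsilon s)e^{-st}$. It shows that $\Omega\ne\mathbb R^d$ when a positive zero exists. If there is none, then $\mathcal K=\{0\}$, so $h=+\infty$ on $\Lambda\setminus\{0\}$. ∎

## 6 Controller design via corrugation

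Propositions 5–7 apply to any triple $(Q,p,q)$ for which $(Q,p)$ is stabilizable.

### 6.1 A relaxed controller on the whole region

**Proposition 5.** *The set $\Omega$ is open and convex, and it carries a Lyapunov pair.*

**Proof.** For controls with values in $\mathcal C$, consider
$$J(\eta_0)=\inf\int_0^\infty\big(|\eta|^2+\mu_2+\mu_2^2\big)\,dt,\qquad D=\{J<\infty\}.$$
The integrand is convex and dominates $|\eta|^2+|\mu|^2$. Hence $J$ is convex. By weak compactness in $L^2$, it is lower semicontinuous and the infimum is attained on $D$. A trajectory of finite cost has $\eta,\dot\eta\in L^2$. It therefore tends to zero, and $\sup_t|\eta(t)|^2$ is bounded by a constant times its cost.

*Step 1: behavior near the origin.* Let $M$ be the positive definite solution of
$$Q^TM+MQ-Mpp^TM+I=0 .$$
Put $K=-p^TM$ and $V_0=\eta^TM\eta$. Along (3),
$$\dot V_0=-|\eta|^2-\mu_1^2+(\mu_1-K\eta)^2-2\mu_2\,q^TM\eta .\tag{6}$$
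The feedback $\mu=\gamma(K\eta)$ gives $J\le(1+o(1))V_0$ as $\eta\to0$. Integrating (6) along an optimal trajectory gives $V_0\le(1+O(\sqrt J))J$. Thus $J=(1+o(1))V_0$.

In particular, $D$ contains a ball $\{|\eta|\le\delta\}$. Every point of $D$ can be steered into the interior of that ball, so $D$ is open. The sublevel sets of $J$ are closed and bounded, so $J$ is proper on $D$.

*Step 2: $D=\Omega$.* Proposition 3 gives $D\subset\Omega$. If $\eta\notin D$, separation gives $\lambda\ne0$ with $\lambda\eta\le\lambda\eta'$ for all $\eta'\in D$. The set $D$ contains every point
$$e^{-Qt}\eta_1-\int_0^te^{-Q\tau}G\mu(\tau)\,d\tau$$
with $|\eta_1|\le\delta$ and $\mu$ a bounded control. Minimizing over these points yields
$$\lambda\eta\le-\delta|\lambda^t|-\int_0^t\sigma(a_\lambda,b_\lambda)\,d\tau\qquad(t\ge0).$$
So $\lambda\eta\le-h(\lambda)$, the value $h(\lambda)$ is finite, and $\lambda^t$ is bounded. The last property gives $\lambda\in\Lambda_0$.

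Since $h(\lambda^t)\to0$, every limit point of $\lambda^t$ lies in $\Lambda_0$ and is a zero of $h$. By Proposition 3, $\lambda^t\to0$. Hence $\lambda\in\Lambda$ and $\eta\notin\Omega$.

*Step 3: a smooth relaxed feedback.* Let $\eta\in\Omega\setminus\{0\}$ and $\lambda\in\partial J(\eta)$. Along an optimal trajectory starting at $\eta$,
$$\lambda(\eta(t)-\eta)\le J(\eta(t))-J(\eta)\le-\int_0^t|\eta(\tau)|^2d\tau .$$
Dividing by $t$ and letting $t\to0$ gives $\inf_{\mu\in\mathcal C}\lambda(Q\eta+G\mu)\le-|\eta|^2$. By F3, some $\mu\in\mathcal C$ satisfies
$$\max_{\lambda\in\partial J(\eta)}\lambda(Q\eta+G\mu)<0.\tag{7}$$
By F2 the same $\mu$ works at nearby points.

Apply F2 also to $\tau^{-2}J(\tau\,\cdot)\to V_0$ as $\tau\downarrow0$. It follows that the subgradients of $J$ at $\eta$ equal $2\eta^TM+o(|\eta|)$. So $\gamma(K\eta)$ satisfies (7) for small $\eta\ne0$. Condition (7) is convex in $\mu$. A partition of unity therefore gives a smooth $\mu:\Omega\to\mathcal C$ that satisfies (7) off the origin and equals $\gamma(K\eta)$ near it. This feedback is asymptotically stabilizing, with region of attraction $\Omega$.

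*Step 4: a smooth Lyapunov function.* Take $\tilde V$ from F4, and choose $\delta_1>0$ so that $\{V_0\le\delta_1\}\subset\Omega$ and $\dot V_0<0$ on $\{0<V_0\le\delta_1\}$. Choose $\delta_2>0$ with $\{\tilde V\le\delta_2\}\subset\{V_0<\delta_1\}$.

Let $\psi_1$ be smooth, equal to the identity near $0$, with positive derivative on $[0,\delta_1)$ and constant afterwards. Let $\psi_2$ be smooth and unbounded, zero on $[0,\delta_2]$, with positive derivative afterwards. Then $V=\psi_1(V_0)+\psi_2(\tilde V)$ completes the pair. ∎

### 6.2 Removing the relaxation

Put $\Pi=\{\eta:Q\eta\in\operatorname{im}G\}$.

**Proposition 6.** *Suppose that $\Omega$ carries a Lyapunov pair.*

*(i) It carries an everywhere ordinary periodic pair.*

*(ii) If the given pair is ordinary near $\Pi\cap\Omega$, then $\Omega$ carries an everywhere ordinary time-invariant pair.*

**Proof.** In case (i), work on $\Omega\times\mathbb R/\mathbb Z$ and put $Z=\{\eta=0\}$. In case (ii), work on $\Omega$ and put $Z=\Pi\cap\Omega$. Let $X_\mu$ denote differentiation along (3), including $\partial_t$ in case (i).

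Write $\mu=(v,v^2+\rho^2)^T$, with $\rho$ continuous and zero near $Z$. The inequality $X_\mu V<0$ is strict away from the origin. By approximation we may therefore take $\rho$ smooth and still zero near $Z$.

Near each point outside $Z$ there is a smooth function $\theta$ such that $\dot\theta=X_\mu\theta$ is nonzero and independent of $\mu$. In case (i), take $\theta=t$. In case (ii), take a linear form with $\theta G=0$ and $\theta Q\eta\ne0$.

Choose a locally finite family of such neighborhoods $O_j$, $j\geq1$, relatively compact and disjoint from a fixed neighborhood of $\{\eta=0\}$. Choose them together with functions $\chi_j\in C_c^\infty(O_j)$ such that the sets $\{\chi_j=\pi/2\}$ cover the support of $\rho$.

We modify the pair successively in each $O_j$. For a phase $\phi\in\mathbb R$, put
$$v^\phi=v+\sqrt2\,\rho\sin\chi_j\cos\phi,\qquad \rho^+=\rho\cos\chi_j,\qquad \mu^\phi=\big(v^\phi,(v^\phi)^2+(\rho^+)^2\big)^T.$$
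The mean of $\mu^\phi$ over a period is $\mu$. Hence
$$\Phi(\cdot,\phi)=\frac1{\dot\theta}\int_0^\phi d_\eta V\,G(\mu^{\phi'}-\mu)\,d\phi'$$
is smooth, periodic in $\phi$, and supported in a compact subset of $O_j$. Define
$$\mu^+=\mu^{N\theta},\qquad V^+=V-N^{-1}\Phi(\cdot,N\theta).$$
Since $\dot\theta$ does not depend on the control, the oscillating terms cancel and
$$X_{\mu^+}V^+=X_\mu V+O(1/N).$$
For large $N$ the derivative is still negative, and $|V^+-V|$ is at most $2^{-j-1}$ times the initial function $V$.

Only finitely many steps affect any compact set. The resulting function is therefore smooth and at least half the initial one, so it is positive definite and proper. The resulting $\rho$ vanishes identically. ∎

It remains to make the pair ordinary near $\Pi$, where no such phase function is available.

**Proposition 7.** *Suppose that $\Omega=\mathbb R^d$, that $Q$ has no eigenvalue in $[0,\infty)$, and that $\operatorname{rank}[G,QG]=4$. Then there is a Lyapunov pair that is ordinary near $\Pi$.*

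**Proof.** Start with the pair $(V,\mu)$ of Proposition 5. Parametrize $\Pi$ by $\iota(w)=-Q^{-1}Gw$, $w\in\mathbb R^2$, so that
$$Q\iota(w)+G\mu=G(\mu-w).$$
Call a covector $\alpha$ on $\mathbb R^2$ *admissible at $w$* if $\alpha(\mu-w)<0$ for some $\mu\in\mathcal C$. Then $\alpha_0(w)=dV(\iota w)G$ is admissible for $w\ne0$.

*Step 1: the desired feedback on $\Pi$.* Let $v(\eta)=\beta(\eta)K\eta$, where the smooth cutoff $\beta$ takes values in $[0,1]$, equals $1$ near $0$, and has small support. We claim that $\gamma(v(\iota w))\ne w$ for $w\ne0$.

Otherwise $w=\gamma(\tau)$ for a small $\tau\ne0$, and $1=\beta\cdot(-KQ^{-1}p+O(\tau))$. However,
$$1+KQ^{-1}p=\frac{\det(Q+pK)}{\det Q}>0,$$
because neither matrix has an eigenvalue in $[0,\infty)$. This is a contradiction when the support of $\beta$ is small enough.

Interpolate by a cutoff between $\alpha_0$ near the origin and $(w-\gamma(v(\iota w)))^T$ elsewhere. This gives a smooth $\alpha_1$ that equals $\alpha_0$ near $0$ and satisfies
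$$\alpha_1(w)\big(\gamma(v(\iota w))-w\big)<0\qquad(w\ne0).\tag{8}$$

*Step 2: an admissible homotopy.* Identify covectors with complex numbers. The quotient $\alpha_1/\alpha_0$ extends to a nonvanishing smooth function on $\mathbb R^2$ that equals $1$ near $0$. Write it as $\exp\varphi$, with $\varphi$ smooth and zero near $0$, and set $\alpha_\tau=\alpha_0\exp(\tau\varphi)$ for $0\le\tau\le1$.

At interior points of $\mathcal C$, every nonzero covector is admissible. The remaining nonzero points form the connected set $\Sigma=\{w\ne0:w_2\le w_1^2\}$. At $w\in\Sigma$, the inadmissible covectors form a closed convex cone containing no line. This cone contains $n(w)=(-2w_1,1)$, since
$$n(w)(\mu-w)\ge(\mu_1-w_1)^2+w_1^2-w_2\ge0\qquad(\mu\in\mathcal C).$$
The admissible arguments, measured from $n(w)$, therefore form a subinterval of $(0,2\pi)$.

Let $\vartheta_i\in(0,2\pi)$ be the argument of $\alpha_i/n$, for $i=0,1$. The function $\vartheta_1-\vartheta_0-\operatorname{Im}\varphi$ is continuous on $\Sigma$, takes values in $2\pi\mathbb Z$, and vanishes near $0$. So it vanishes on $\Sigma$. The argument of $\alpha_\tau/n$ thus lies between $\vartheta_0$ and $\vartheta_1$. Hence $\alpha_\tau(w)$ is admissible for all $w\ne0$.

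*Step 3: realizing the homotopy.* The rank condition says that $\operatorname{rank}G=2$ and $\Pi\cap\operatorname{im}G=\{0\}$. Choose linear coordinates $(w,y,y')$ with $\eta=\iota(w)+Gy+y'$, where $y'$ ranges over a complementary subspace. Define the open set
$$\mathcal R=\{(\eta,\lambda):\lambda(Q\eta+G\mu)<0\text{ for some }\mu\in\mathcal C\}.$$
Take $\tau_0=0$ and, for $j\ge1$, smooth functions $\tau_j:\mathbb R^2\to[0,1]$ equal to $1$ for $|w|\le j$ and to $0$ for $|w|\ge j+1$.

Suppose inductively that $(\eta,dV(\eta))\in\mathcal R$ for $\eta\ne0$, and that $dV(\iota w)G=\alpha_{\tau_{j-1}(w)}(w)$. Put
$$\Delta(w,\tau)=\alpha_{(1-\tau)\tau_{j-1}(w)+\tau\tau_j(w)}(w)-\alpha_{\tau_{j-1}(w)}(w).$$
This vanishes for $w$ outside a compact set $E_j\subset\{j-1\le|w|\le j+1\}\setminus\{0\}$. By Step 2, the pairs
$$\big(\iota w,\;dV(\iota w)+\Delta(w,\tau)\,dy\big),\qquad w\in E_j,\quad 0\le\tau\le1,$$
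form a compact subset of $\mathcal R$.

Given $\delta>0$, take a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes beyond $\delta$, and satisfies $|t\chi'(t)|\le\delta$. Such a function exists because $\int_0^\delta dt/t=\infty$. Set
$$V^+=V+\Delta\big(w,\chi(|(y,y')|)\big)\,y .$$
The change is supported within $O(\delta)$ of $\iota(E_j)$, and there $dV^+=dV+\Delta\,dy+O(\delta)$. For small $\delta$, the function $V^+$ satisfies the induction hypothesis with $\tau_j$ in place of $\tau_{j-1}$. We can also make $|V^+-V|$ at most $2^{-j-1}$ times the initial $V$.

These modifications are locally finite and avoid a neighborhood of the origin. Their limit is smooth, positive definite and proper. It satisfies $(\eta,dV)\in\mathcal R$ off the origin, and $dV\,G=\alpha_1$ on $\Pi$.

By (8), the feedback $\gamma(v)$ strictly decreases this function on a neighborhood of $\Pi$, except at the origin. A partition of unity now gives a pair with $\mu=\gamma(v)$ near $\Pi$. ∎

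### 6.3 The limits of stabilization

**Theorem 1.** *Assume A1–A2 and let $\varepsilon$ be regular. With $\Omega$ given by (4),*
$$\mathcal N_\varepsilon=\{(x,z):Px+\varepsilon qz\in\Omega\}.$$
*This set is open and convex. There is a smooth time-periodic feedback, defined on $\mathcal N_\varepsilon$, that makes the origin locally exponentially stable and attracts all of $\mathcal N_\varepsilon$ to it.*

**Proof.** Equation (2) and Proposition 3 give the inclusion "$\subset$". Propositions 5, 6(i) and 2 give the feedback, and hence the reverse inclusion. ∎

**Theorem 2.** *Assume A1–A2 and let $\varepsilon$ be regular. The following are equivalent.*

*(a) No zero is real and positive.*

*(b) $\mathcal N_\varepsilon=\mathbb R^{n+1}$.*

*(c) A smooth time-invariant state feedback with at most two controller states makes the origin of the closed loop GAS, with Hurwitz linearization.*

*Under (a), the feedback can be taken static if all zeros have negative real part, or if $p,q,Qp,Qq$ are linearly independent.*

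**Proof.** Clearly (c) implies (b). Theorem 1 and Proposition 4 show that (a) and (b) are equivalent.

Assume (a). Then $\Omega=\mathbb R^d$ and, by A2, $Q$ has no eigenvalue in $[0,\infty)$. If $Q$ is Hurwitz or $d=0$, apply Proposition 2 with $v=0$ and a quadratic $V$. If $\operatorname{rank}[G,QG]=4$, apply Propositions 7, 6(ii) and 2.

In the remaining case there is a non-real zero $s$ with $\operatorname{Re}s\ge0$. Since $\lambda_sq=1$, the vectors $q$ and $Qq$ are independent. Append the controller states
$$\dot\zeta=S\zeta+\gamma(z),\qquad S=\begin{pmatrix}-k&1\\-1&-k\end{pmatrix},\qquad k>0 .$$
The system for $(\eta,\zeta)$ has the form (2), with $\hat Q=\operatorname{diag}(Q,S)$ and $\hat G=\binom GI$. Because $S$ is Hurwitz, its linear part is still stabilizable, its region (4) is $\mathbb R^{d+2}$, and $\hat Q$ has no eigenvalue in $[0,\infty)$. Moreover,
$$\operatorname{rank}[\hat G,\hat Q\hat G]=2+\operatorname{rank}(QG-GS).$$

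If $G$ has rank two, so does $QG-GS$ for large $k$. Otherwise $G=qg$ for a nonzero row $g$. Then $QG-GS=(Qq)g-q(gS)$ has rank two, because $S$ has no real eigenvector. In both cases Propositions 7, 6(ii) and 2 apply with $(\eta,\zeta)$ in place of $\eta$. ∎

**Theorem 3.** *Assume A1–A2 and that a positive zero exists. As $\varepsilon\to0$, the following hold.*

*(i) If $\kappa_s\ne0$ for every positive zero, then $R(\varepsilon)$ stays between two positive constants.*

*(ii) If $\kappa_s=0$ for some positive zero $s$, then*
$$R(\varepsilon)\le\frac{s}{4|\ell_s|}\,\varepsilon^2 .$$
*This order is exact if the eigenvalues of $Q$ with positive real part are simple.*

*(iii) If $L_2=0$, then*
$$\lim_{\varepsilon\to0}\frac{R(\varepsilon)}{\varepsilon^2}=\min_{\lambda\in\mathcal K,\ |\lambda P|=1}\ \frac14\int_0^\infty\frac{\dot b_\lambda^{\,2}}{b_\lambda}\,dt\in(0,\infty).$$

*Furthermore, for every $k\ge1$ there is a single-input system with $n=k+1$ that satisfies A1–A2 and has $R(\varepsilon)=O(\varepsilon^{2k})$.*

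**Proof.** Write $h_\varepsilon$ for $h$. By Theorem 1,
$$R(\varepsilon)=\inf_{\lambda\in\Lambda\setminus\{0\}}\frac{h_\varepsilon(\lambda)}{|(\lambda P,\varepsilon\lambda q)|}.\tag{9}$$
For $\varepsilon\le1$ the denominator is uniformly comparable to $|\lambda|$. Formula (5) gives the upper bounds in (i) and (ii).

(i) Suppose $R(\varepsilon_j)\to0$ for some $\varepsilon_j\to0$. Lower semicontinuity gives a unit row $\lambda\in\Lambda$ with $h_0(\lambda)=0$, where $h_0$ is formed with $p=PL_2$. The zero set of $h_0$ in $\Lambda$ is
$$\{\lambda\in\mathcal K:\lambda^tPL_2\equiv0\},$$
a closed convex invariant cone. By Proposition 4 it contains some $\lambda_s$ with $s>0$. Then $\kappa_s=0$, a contradiction.

(ii) Suppose the eigenvalues with positive real part are simple. Expand a unit row $\lambda\in\Lambda$ as $\sum\alpha_s\lambda_s$. Then
$$a_\lambda(t)=\sum\alpha_s(\kappa_s-\varepsilon s)e^{-st}.$$
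For small $\varepsilon$, each $|\kappa_s-\varepsilon s|$ is at least a positive constant times $\varepsilon$. The exponentials are independent in $L^2(0,1)$, and $b_\lambda$ is uniformly bounded on $[0,1]$. Therefore
$$h_\varepsilon(\lambda)\ge\text{const}\int_0^1a_\lambda^2\,dt\ge\text{const}\cdot\varepsilon^2,$$
with positive constants.

(iii) Here every $\varepsilon>0$ is regular and $a_\lambda=\varepsilon\dot b_\lambda$, so $h_\varepsilon=\varepsilon^2h_1$. The formula follows from (9). The minimum is attained by lower semicontinuity. It is positive by Proposition 3 and finite by (5).

For the last claim, let $Q$ be a Jordan block of size $k$ with eigenvalue $1$, and let $q$ be a cyclic unit vector. Take $x=(x_1,y)$ and
$$\dot x_1=u,\qquad \dot y=Qy+qx_1+(I-Q)q\,z .$$
Assumptions A1–A2 hold, $Px=y$, and $a_\lambda=b_\lambda+(1+\varepsilon)\dot b_\lambda$. With $\delta=\varepsilon/(1+\varepsilon)$, cyclicity lets us choose $\lambda$ so that
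$$b_\lambda=e^{-t}\sum_{j<k}\frac{(\delta t)^j}{j!}\ge e^{-t},\qquad\text{and then}\qquad a_\lambda=-\varepsilon e^{-t}\frac{(\delta t)^{k-1}}{(k-1)!}.$$
Since $|\lambda|\ge\lambda q=1$, formula (9) gives $R(\varepsilon)\le\frac14\binom{2k-2}{k-1}\varepsilon^{2k}$. ∎

## 7 Examples: an electric circuit and a pair of unstable zeros

Take the circuit equations as printed in [1, Section 7], with the unit parameter values used there:
$$\dot X_1=\tfrac13-X_1+X_2+Z-u_1,\qquad \dot X_2=-\tfrac23-X_1+X_2-u_2,$$
$$\varepsilon\dot Z=-(Z^2+X_1)-\tfrac13Z^3 .$$
First omit the cubic term. If $u_1$ is frozen at $1/3$ and only $u_2$ is used, there are no zeros. By Theorem 2, a static feedback stabilizes the fold globally.

If instead $u_2$ is frozen at $-2/3$ and only $u_1$ is used, then $s=1$ is a zero, with $\ell_1=(0,-1)$ and $\kappa_1=0$. Theorem 1 gives
$$\mathcal N_\varepsilon=\{X_2-\varepsilon Z<\varepsilon^2/4\}.$$
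For the value $\varepsilon=0.05$ used in [1], the threshold is $6.25\times10^{-4}$. No choice of $u_1$ improves it.

The cubic term does not remove the obstruction near the fold. The variable $\eta=\varepsilon Z-X_2$ satisfies
$$\dot\eta=\eta-\varepsilon Z-Z^2(1+Z/3)\le\eta+\tfrac34\varepsilon^2\qquad\text{while }Z\ge-2 .$$
A trajectory starting with $X_2-\varepsilon Z\ge\frac34\varepsilon^2$ therefore cannot converge unless $Z$ passes $-2$, the value at the other fold of the resistor.

To see the role of non-real zeros, consider
$$\dot x_1=u,\qquad \dot x_2=x_1+x_2-\alpha x_3,\qquad \dot x_3=x_2+x_3,\qquad \varepsilon\dot z=-(z^2+x_1).$$
The zeros are $1\pm\sqrt{-\alpha}$. For $-1<\alpha\le0$, the radius $R(\varepsilon)$ is of exact order $\varepsilon^2$ by Theorem 3(iii). For every $\alpha>0$ and every $\varepsilon>0$, the fold is globally stabilizable by Theorem 2, although both zeros have real part $1$.

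## 8 Conclusions

For linear slow dynamics satisfying A1–A2, and for regular $\varepsilon$, full actuation can be weakened to the absence of positive real zeros, and no further. When such a zero is present, the region of attraction has an exact limit that no gain can overcome. Thus the enlargement by high gain studied in [2] has no general counterpart under under-actuation.

The controllers constructed here depend on $\varepsilon$ and on the exact model, and we give no bound on their size. We have not decided whether the two controller states in Theorem 2, or the time dependence in Theorem 1, can always be removed. A zero at the origin, nonlinear terms outside the range of $B$, and singularities more degenerate than the fold are also left open.
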